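# THE PRICE OF LOGGING BEFORE THE PROXY IS KNOWN: EXACT AUDIT EXPONENTS FOR GAUSSIAN TILTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A baseline archive is often recorded before anyone knows which proxy score will be optimized. How large must it be if every episode is stored in a fixed number of bits? We answer this for a standard Gaussian baseline in $\mathbb R^D$, linear proxy scores, and exponential tilts of KL divergence $d$, where $d\to\infty$ and $D/d\to\infty$. Targets are bounded, labels are Bernoulli, error and confidence are fixed, and the monitor shares randomness with the auditor. With $b$ nats per episode, the minimax archive size satisfies
$$\log n^*=(1+o(1))\,d\,\beta\coth\beta,\qquad 1/\cosh\beta=1-e^{-2(b+d)/D}.$$
The known law $\log n^*\sim d$ is therefore unattainable at every finite rate per coordinate. One bit per coordinate gives exponent about $1.20d$, and one bit per episode gives $d\log(D/d)$. The lower bound covers all sequentially adaptive fixed-length encoders. In the same regime, a feature span that represents all these density shifts to a fixed $L^1$ error below one needs dimension $(D/d)^{(1+o(1))d}$. Polynomials attain this exponent.

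## 1 INTRODUCTION

Optimizing a model against a proxy score moves probability toward episodes that the baseline rarely produces. Anonymous (2027), cited below as ARB, identifies two obstacles to measuring the resulting target change. For exponential-power and Gaussian tilts of KL divergence $d$, a labeled baseline archive needs $e^{d+o(d)}$ episodes. A monitor must also represent the density shift in $L^1$. For a known Gaussian score this second task is cheap: $\frac12\log_2 d+O(1)$ bits or $O(d)$ polynomial features suffice.

These rates assume that the score is available when the data are recorded. ARB also fits *score-blind* monitors and finds large errors, but proves no impossibility result for arbitrary features. It further observes that a noisy monitor can lose nothing at the population level, without determining the cost in samples. We ask: *how far can the access law and the feature count be preserved when the monitor is designed before the proxy is chosen?*

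In the high-dimensional Gaussian model, neither is preserved. A limit on the record length multiplies the access exponent by an explicit factor.

**Contributions.**

1. **A noisy-score law (§4.1).** Suppose the recorded score is jointly Gaussian with the true score, with squared correlation $\gamma$. The archive exponent is $\Psi(\gamma)d$, where $\Psi(\gamma)=\operatorname{arcosh}(1/\gamma)/\sqrt{1-\gamma^2}$.
2. **A joint access–representation law (§4.2).** For $1\ll d\ll D$, we determine the first-order archive exponent at every fixed record length, from one bit upward.
3. **A feature law (§5).** In the same regime, polynomials minimize the logarithm of the number of score-blind features, to first order. For fixed $d$ and $k$, no span of $o((D/\log D)^k)$ features asymptotically beats polynomials of degree below $k$ in $L^1$.

## 2 RELATED WORK

**Coverage and noisy covariates.** Chatterjee & Diaconis (2018) established the $e^d$ threshold for importance sampling, and ARB proves its minimax analogue for auditing (Theorems 1 and 5.6 there). Regression with noisy covariates is classical (Fan & Truong, 1993). Polyanskiy & Wu (2019) explain why two-point bounds match linear estimators for linear functionals. Section 4.1 solves such a problem when the functional moves into the tail. The localization of weighted polynomials that we use is classical (Mhaskar & Saff, 1985).

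**Estimation from compressed data.** Zhu & Lafferty (2015) study quantized nonparametric estimation, and arXiv:2612.27533 studies finite-alphabet records for policy comparison. Kipnis & Reeves (2021) show that random spherical codes act like Gaussian noise for Lipschitz estimators. Our encoder follows that idea, using rejection sampling (Harsha et al., 2010). We prove that no other fixed-length encoder has a better audit exponent. Our short-record encoder combines devices from local privacy: unbiased sign sketches (Duchi et al., 2018), products of independent estimates (Zheng et al., 2017), and one-bit simulation (Bassily & Smith, 2015).

**Communication lower bounds.** Our testing reduction follows Shamir (2014) and Acharya et al. (2020). Bounding short messages by hypercontractivity follows Gavinsky et al. (2007) and Klartag & Regev (2011). The closest statistical result is that of Dudeja & Hsu (2024), who bound the resources needed to find a hidden non-Gaussian direction of a given order. Here the direction is revealed after logging, the order grows with $d$, and the leading constant in the exponent is identified.

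**Limits of fixed features.** Lower bounds for linear spans are well developed in $L^2$ (Barron, 1993; Ghorbani et al., 2021); see also arXiv:2612.25634. They do not transfer to $L^1$, where even an orthonormal system can be close to a much smaller subspace (Malykhin, 2022). Malykhin proves rigidity in $L^1$ under independence, and in $L^p$, $1<p<2$, under moment conditions. Diakonikolas et al. (2021) place $L^1$ dual witnesses along a hidden direction to obtain $D^{\Omega(k)}$ statistical-query bounds. We use such witnesses to obtain the exact dimension exponent.

## 3 SCORE-BLIND AUDITING: A GAUSSIAN MODEL

**Distribution shift and audit target.** An episode is $X\sim\mu=N(0,I_D)$. A unit vector $u$ defines the proxy score $S_u(x)=\langle u,x\rangle$. Its tilt of strength $t>0$ is $q_u=N(tu,I_D)$, with
$$d=t^2/2,\qquad W_u=\frac{dq_u}{d\mu}=e^{tS_u-d},\qquad g_u=W_u-1.$$
Given $X$, the label $Y$ is Bernoulli with mean $m(X)$, for an unknown measurable $m:\mathbb R^D\to[0,1]$. The quantity to estimate is $\Delta_u(m)=\mathbb E_\mu[g_um]$. Logarithms are natural unless a base is shown.

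**Audit resources.** A *monitor* reads iid labeled episodes $(X_i,Y_i)$ and writes records $T_i\in\{1,\dots,M\}$, where $M\ge2$. Put $b=\log M$. The record $T_i$ may be any measurable function of $(X_i,Y_i)$, the earlier records and labels, and a random seed independent of the data. The monitor knows $t$ but not $u$.

The *auditor* receives the seed, all records and labels, and $u$. Fix $\epsilon,\delta\in(0,\frac12)$ throughout. Let $n^*=n^*(D,d,M)$ be the least archive size for which some monitor and auditor achieve
$$\Pr\big(|\widehat\Delta-\Delta_u(m)|>\epsilon\big)\le\delta\qquad\text{for every }u\text{ and }m.$$

**The exponent.** For $\gamma\in(0,1)$, define
$$\beta=\operatorname{arcosh}(1/\gamma),\qquad\lambda=\coth\beta=(1-\gamma^2)^{-1/2},\qquad\Psi(\gamma)=\beta\lambda,\tag{1}$$
and set $\Psi(1)=1$. The function $\Psi$ is continuous and strictly decreasing, and $\Psi(\gamma)\sim\log(1/\gamma)$ as $\gamma\to0$.

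## 4 THE JOINT ACCESS–REPRESENTATION BARRIER

### 4.1 Noisy Scores

What does an imperfect copy of the score cost? Let
$$\widetilde S=\sqrt\gamma\,S_u+\sqrt{1-\gamma}\,Z,\tag{2}$$
where $Z$ is an independent standard normal variable. The weight $e^{t\widetilde S/\sqrt\gamma-d/\gamma}$ has conditional mean $W_u$, so no target change is hidden at the population level. This weight is a tilt of divergence $d/\gamma$, which suggests the exponent $d/\gamma$. The true exponent lies strictly between $d$ and $d/\gamma$.

**Proposition 1 (Noisy-score law).** *Fix $\gamma\in(0,1)$ and $L>0$. Suppose the archive contains only the pairs $(\widetilde S_i,Y_i)$. As $d\to\infty$, the minimax archive size is $e^{(\Psi(\gamma)+o(1))d}$. This holds both over all targets and over targets that are $L$-Lipschitz functions of $S_u$.*

The noise is diagonal in a rescaled Hermite basis. The tilted density sits near index $\lambda d$, and each step in the index costs $\beta$ nats of sample size.

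### 4.2 Fixed-Length Records

Can a carefully designed encoder preserve tails better than Gaussian noise does? At any positive rate, it cannot improve the exponent.

**Theorem 1 (Joint law).** *Along any sequence with $d\to\infty$, $D/d\to\infty$ and $M\ge2$,*
$$\log n^*=(1+o(1))\,d\,\Psi\big(1-e^{-2(b+d)/D}\big).\tag{3}$$
*More specifically:*

*(a) (Positive rate) If $b/D\to R\in(0,\infty]$, then $\log n^*=(\Psi(1-e^{-2R})+o(1))d$. For any fixed $L>0$, the same holds when $m$ is promised to be an $L$-Lipschitz function of $S_u$.*

*(b) (Vanishing rate) If $b/D\to0$, then $\log n^*=(1+o(1))\,d\log\frac{D}{b+d}$.*

| Bits per coordinate | 1/8 | 1/4 | 1/2 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|---|
| $\lim d^{-1}\log n^*$ | 2.56 | 1.99 | 1.52 | 1.20 | 1.04 | 1 |

A mutual-information bound alone cannot give part (a). Storing a small constant fraction of the episodes at high precision has a low average rate and an exponent close to $d$. The proof uses the fixed record length to show that two episodes with the same record almost never have correlation much above $1-e^{-2R}$.

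The entire loss comes from not knowing the score.

**Proposition 2 (Score-aware control).** *If the monitor knows $u$, then as $d\to\infty$, one bit per episode and $e^{(1+o(1))d}$ episodes suffice.*

## 5 THE FEATURE BARRIER

Now suppose baseline feature–target moments are known exactly, for a span $V\subset L^1(\mu)$ chosen before $u$. If $V$ contains the constants, Theorem 3 of ARB shows that a target with the same moments as $m\equiv\frac12$ can shift by $\frac12\operatorname{dist}(g_u,V)$. Distances here are in $L^1(\mu)$.

Let $N^*_\tau$ be the least dimension of a span with $\sup_u\operatorname{dist}(g_u,V)\le\tau$. The features and their coefficients are unrestricted. We write $\mathbb E_u$ for the average over a uniform unit vector.

**Theorem 2 (Feature law).**

*(a) Fix $\tau\in(0,1)$. If $d\to\infty$ and $D/d\to\infty$, then*
$$\log N^*_\tau=(1+o(1))\,d\log(D/d),$$
*and polynomials of degree $(1+o(1))d$ attain this. If $\log\dim V\le(1-\xi)d\log(D/d)$ for a fixed $\xi>0$, then $\mathbb E_u\operatorname{dist}(g_u,V)\ge1-o(1)$.*

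*(b) Fix an integer $k\ge1$ and a function $\zeta$ with $\mathbb E|\zeta(Z)|<\infty$. If $D\to\infty$ and $\dim V=o((D/\log D)^k)$, then*
$$\mathbb E_u\operatorname{dist}(\zeta(S_u),V)\ge\min_{\deg P<k}\mathbb E|\zeta(Z)-P(Z)|-o(1).$$
*The $\binom{D+k-1}{k-1}$ monomials of degree below $k$ achieve the displayed minimum for every $u$.*

Thus the polynomial degree barrier of ARB applies, as a dimension barrier, to every score-blind span. This includes linear probes on any frozen embedding.

## 6 DISCUSSION AND LIMITATIONS

**Practical implications.** In this model, compressing every episode can increase total storage exponentially. An archive with one bit per coordinate needs about $e^{0.2d}$ times as much space as one with many bits per coordinate. For large tilts, a storage budget is better spent on fewer, more precise records.

**Limitations.** The results concern Gaussian baselines, linear scores and exact tilts. They are first-order statements and do not cover $d$ comparable to $D$. The archive lower bounds use Bernoulli labels and a length limit on each record. The encoders use shared randomness and need not be efficient. In Theorem 1(b), the hard targets depend on $S_u(x)/|x|$, and we do not claim that exponent for functions of the score alone. We do not know whether the logarithm in Theorem 2(b) is necessary.

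## AI USE STATEMENT

This paper was written by an AI model. Its proofs have not been formally verified.

## REFERENCES

Anonymous. Access and representation barriers to auditing under proxy-score optimization. Submission to ICLR, 2027.

J. Acharya, C. Canonne, and H. Tyagi. Inference under information constraints I. *IEEE Trans. Inf. Theory*, 2020.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 89:4816–4819, 1992.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

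J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2024.

J. Fan and Y. Truong. Nonparametric regression with errors in variables. *Ann. Statist.*, 1993.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

A. Kipnis and G. Reeves. Gaussian approximation of quantization error for estimation from compressed data. *IEEE Trans. Inf. Theory*, 2021.

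B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

Y. Malykhin. Widths and rigidity. Preprint, 2022.

H. Mhaskar and E. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.*, 1985.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

K. Zheng, W. Mou, and L. Wang. Collect at once, use effectively: Making non-interactive locally private learning possible. *ICML*, 2017.

Y. Zhu and J. Lafferty. Quantized nonparametric estimation over Sobolev ellipsoids. arXiv:1503.07368, 2015.

*Learning a hidden index beyond input-aware feature spans.* arXiv:2612.25634, 2026.

*The information cost of finite-alphabet policy evaluation.* arXiv:2612.27533, 2026.

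## A TECHNICAL APPENDIX OVERVIEW

Appendix B develops the common tools and proves Propositions 1 and 2. Appendices C and D prove Theorem 1(a) and (b). Formula (3) follows from these by passing to subsequences on which $b/D$ converges in $[0,\infty]$. Appendix E proves Theorem 2.

**Conventions.** The constants $c,C>0$ depend only on fixed parameters. Asymptotic inequalities are asserted for all sufficiently late terms of the sequence. We write $\varphi$ for the standard normal density and $\sigma$ for the uniform probability measure on the unit sphere. Norms and inner products use Lebesgue measure on $\mathbb R$, $\sigma$ on the sphere, and $\mu$ on episodes.

**Hermite functions.** The orthonormal Hermite basis $(\psi_j)$ of $L^2(\mathbb R)$ satisfies $\psi_j'=\sqrt{j/2}\,\psi_{j-1}-\sqrt{(j+1)/2}\,\psi_{j+1}$ and
$$\sum_{j\ge0}\psi_j(x)\frac{z^j}{\sqrt{j!}}=\pi^{-1/4}e^{-x^2/2+\sqrt2xz-z^2/2}.\tag{4}$$
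The ratio $\psi_j/\varphi$ is a polynomial of degree $j$. Mehler's formula states that, for $0<r<1$,
$$\sum_{j\ge0}r^j\psi_j(x)\psi_j(y)=\frac{1}{\sqrt{\pi(1-r^2)}}\exp\Big(-\frac{(1+r^2)(x^2+y^2)-4rxy}{2(1-r^2)}\Big).\tag{5}$$

**Spherical harmonics.** For $D\ge3$ and $j\ge1$, the harmonics of degree $j$ have dimension $N_j=\binom{D+j-2}{j}+\binom{D+j-3}{j-1}$. This is increasing in $j$ and at least $(D/j)^j$. Write $f_j$ for the degree-$j$ component of $f$. Beckner's (1992) hypercontractive inequality gives
$$\sum_j(p-1)^j\|f_j\|_2^2\le\|f\|_p^2,\qquad1<p\le2.\tag{6}$$

## B COMPLETE PROOFS: COMMON TOOLS

### B.1 Two reductions

**Lemma 1 (Weights give audits).** *Suppose episodes are processed independently by the same rule. Suppose the auditor can compute from each record a weight $U$ that is conditionally independent of $Y$ given $X$. Assume, uniformly in $u$, that*
$$\mathbb E\big|\mathbb E[U\mid X]-W_u\big|\to0,\qquad\mathbb EU^2\le Q,\quad Q\ge1.$$
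*Then $\lceil CQ\rceil$ episodes give error at most $\epsilon$ with probability at least $1-\delta/2$.*

*Proof.* The estimator $n^{-1}\sum_i(U_i-1)Y_i$ has bias $o(1)$ and variance at most $4Q/n$, uniformly in $m$. Apply Chebyshev's inequality. □

**Lemma 2 (Hidden functions give lower bounds).** *Let a random index $w$ determine a unit vector $u(w)$ and a jointly measurable function $h_w:\mathbb R^D\to[-1,1]$. Assume $\Delta_{u(w)}(h_w)\to1$ in probability. Put*
$$\chi=\sup\sum_l\mu(A_l)\,\mathbb E_w\big(\mathbb E_\mu[h_w\mid A_l]\big)^2,\tag{7}$$
*where the supremum is over partitions of $\mathbb R^D$ into at most $M$ cells. Then $n^*\ge c/\chi$. The bound uses accuracy only on the targets $m_w^\pm=(1\pm\kappa h_w)/2$, for a fixed $\kappa\in(2\epsilon,1)$ and for $w$ in a set of probability $1-o(1)$.*

*Proof.* Let $\mathbb P_0$ and $\mathbb P_w^\pm$ be the laws of the seed, records and labels under $m\equiv\frac12$ and $m_w^\pm$. Given the seed and the past, the next recording rule is a pair of partitions $(A_{y,l})_l$, one for each label $y\in\{0,1\}$. The outcome $(y,l)$ has probability $\mu(A_{y,l})/2$ under $\mathbb P_0$. Under $\mathbb P_w^\pm$ this probability is multiplied by
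$$1\pm\kappa(2y-1)\,\mathbb E_\mu[h_w\mid A_{y,l}]\ \ge\ 1-\kappa.$$
Since KL is at most the $\chi^2$-divergence, the conditional KL of this step is at most
$$\frac1{2(1-\kappa)}\sum_{y,l}\mu(A_{y,l})\big(\mathbb E_\mu[h_w\mid A_{y,l}]\big)^2.$$
Under $\mathbb P_0$ the partitions do not depend on $w$. The chain rule therefore gives $\mathbb E_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w^\pm)\le n\chi/(1-\kappa)$. By Pinsker's inequality, $\mathbb E_w\mathrm{TV}(\mathbb P_w^+,\mathbb P_w^-)\le C\sqrt{n\chi}$.

With probability $1-o(1)$, the two shifts differ by $\kappa\Delta_{u(w)}(h_w)>2\epsilon$. The auditor is given the same $u(w)$ in both worlds, so accuracy forces $\mathrm{TV}(\mathbb P_w^+,\mathbb P_w^-)\ge1-2\delta$. □

### B.2 An approximant and a witness

Fix $\lambda\ge1$ and $\eta\in(0,\frac14)$. Define the orthonormal basis $e_j(s)=\lambda^{1/4}\psi_j(\sqrt\lambda s)$, and put
$$k_+=\lceil(1+2\eta)^2\lambda d\rceil,\qquad k_-=\lfloor(1-3\eta)^2\lambda d\rfloor,\qquad I=\{s:|s|\ge(1-2\eta)t\}.$$
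Let $h_0(s)$ equal $1$ for $|s-t|\le\eta t$, equal $0$ for $|s-t|\ge2\eta t$, and be linear in between. It is supported in $I$.

**Lemma 3.** *As $d\to\infty$, the following hold.*

*(a) Some $F\in\operatorname{span}\{e_j:j\le k_+\}$ has $\|F\|_2\le C$ and $\|F-\varphi(\cdot-t)\|_1\to0$.*

*(b) Some $h:\mathbb R\to[-1,1]$ is orthogonal to every $e_j$ with $j<k_-$ and satisfies $\|h\|_2^2\le t$, $\|h-h_0\|_\infty\to0$ and $\operatorname{Lip}(h)\to0$.*

*(c) Every $f\in\operatorname{span}\{e_j:j<k_-\}$ satisfies $\int_I|f|\le e^{-cd}\|f\|_1$.*

*Proof.* The exponent in (4) has real part $-\frac12(x-\sqrt2\operatorname{Re}z)^2+\frac12|z|^2$. Cauchy's estimate on $|z|=\sqrt j$ and Stirling's formula give
$$|e_j(s)|\le C(j+1)^{1/4}\exp\Big(-\tfrac12\big(|s|-\sqrt{2j/\lambda}\big)_+^2\Big).$$
For $j<k_-$ we have $\sqrt{2j/\lambda}\le(1-3\eta)t$. Using also the formula for $\psi_j'$, we obtain
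$$\|e_j\|_1+\|e_j\|_\infty+\|e_j'\|_\infty\le C(j+1)\ \text{ for all }j,\qquad\int_I|e_j|\le e^{-cd}\ \text{ for }j<k_-.\tag{8}$$

(a) Let $G_a$ be the $N(a,1/\lambda)$ density. Taking $z=a\sqrt{\lambda/2}$ in (4) gives
$$\langle G_a,e_j\rangle^2=\|G_0\|_2^2\,e^{-\nu}\nu^j/j!,\qquad\nu=\lambda a^2/2.$$
If $|a|\le(1+\eta)t$ and $j>k_+$, then $\nu/j\le(\frac{1+\eta}{1+2\eta})^2<1$. Hence $e^{-\nu}\nu^j/j!\le(\frac\nu je^{1-\nu/j})^j\le e^{-cj}$.

Now $\varphi(\cdot-t)=\mathbb EG_A$ for $A\sim N(t,1-1/\lambda)$. Put $F_0=\mathbb E[G_A\mathbf 1\{|A|\le(1+\eta)t\}]$. Then $\|F_0-\varphi(\cdot-t)\|_1\to0$ and $\|F_0\|_2\le\|G_0\|_2$. Let $F$ be the projection of $F_0$ on the indices $j\le k_+$. By (8),
$$\|F-F_0\|_1\le\sum_{j>k_+}C(j+1)e^{-cj}\to0.$$

(b) Let $h_1=\sum_{j<k_-}\langle h_0,e_j\rangle e_j$. By (8), $\|h_1\|_\infty+\|h_1'\|_\infty\le Ck_-^2e^{-cd}\to0$. Take $h=(h_0-h_1)/(1+\|h_1\|_\infty)$. Then $\|h\|_2^2\le\|h_0\|_2^2\le t$. Since $\operatorname{Lip}(h_0)=1/(\eta t)$, the other claims follow.

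(c) Expand $f$ in the basis, and use $|\langle f,e_j\rangle|\le\|f\|_1\|e_j\|_\infty$ and (8). □

### B.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take $\beta,\lambda$ from (1) and write $S=S_u$. Define
$$(\mathsf Kf)(y)=\mathbb E[f(S)\mid\widetilde S=y]=\mathbb Ef(\sqrt\gamma\,y+\sqrt{1-\gamma}\,Z).$$
Two conditionally independent copies of $S$ given $\widetilde S$ are standard bivariate normal with correlation $\gamma$. For $r=e^{-\beta}$ we have $\frac{1+r^2}{1-r^2}=\lambda$ and $\frac{2r}{1+r^2}=\gamma$. By (5), their joint density is $c_\gamma\sum_je^{-\beta j}e_j(s)e_j(s')$ for a constant $c_\gamma>0$. Thus, for $f_1,f_2\in L^2(\mathbb R)$,
$$\mathbb E\big[\mathsf Kf_1(\widetilde S)\,\mathsf Kf_2(\widetilde S)\big]=c_\gamma\sum_je^{-\beta j}\langle f_1,e_j\rangle\langle f_2,e_j\rangle.\tag{9}$$

For the upper bound, take $F$ from Lemma 3(a) and set
$$U=c_\gamma^{-1}\sum_{j\le k_+}e^{\beta j}\langle F,e_j\rangle\,\mathsf Ke_j(\widetilde S).\tag{10}$$
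By (9), $\mathbb EU^2\le Ce^{\beta k_+}$, and $\mathbb E[Uf(S)]=\langle F,f\rangle$ for every $f\in L^2(\mathbb R)$. Hence $\mathbb E[U\mid X]=F(S)/\varphi(S)$. Its $L^1(\mu)$ distance from $W_u$ is $\|F-\varphi(\cdot-t)\|_1\to0$. By Lemma 1, $Ce^{\beta k_+}$ episodes suffice.

For the lower bound, take $h$ from Lemma 3(b). Then $\Delta_u(h(S))\to1$, and (9) gives
$$\mathbb E\big[\mathsf Kh(\widetilde S)^2\big]\le c_\gamma te^{-\beta k_-}.\tag{11}$$
The targets $(1\pm\kappa h(S))/2$ are eventually $L$-Lipschitz. Relative to $m\equiv\frac12$, one observation has likelihood ratio $1\pm\kappa(2Y-1)\mathsf Kh(\widetilde S)$. The calculation in Lemma 2, with (11) in place of $\chi$, gives $n\ge ce^{\beta k_-}/t$. Let $\eta\to0$ in both bounds. □

*Proof of Proposition 2.* Put $Q=e^{(1+\eta)d}$. Record a bit $T$ with conditional mean $\min\{W_u/Q,1\}$, and use $U=QT$. Then $\mathbb EU^2\le Q$. The $L^1$ error in Lemma 1 is at most $q_u(W_u>Q)$, which tends to zero because $\log W_u\sim N(d,2d)$ under $q_u$. Let $\eta\to0$. □

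## C COMPLETE PROOFS: POSITIVE RATES

### C.1 Episodes that share a record

**Lemma 4 (Overlap).** *Fix $\gamma_0\in(0,1)$ and $0<R'<-\frac12\log(1-\gamma_0)$. For large $D$, if $\mu(A)\ge e^{-R'D}$ and $X,X'$ are independent draws from $\mu(\cdot\mid A)$, then*
$$\Pr\big(|\langle X,X'\rangle|>\gamma_0|X||X'|\big)\le e^{-cD}.$$

*Proof.* Fix a sign $\varsigma$, and let $p=\Pr(\varsigma\langle X,X'\rangle>\gamma_0|X||X'|)$. Choose $z\in(0,\sqrt{\gamma_0})$ with $e^{2R'}(1-z^2)<1$. Fix a $(\sqrt{\gamma_0}-z)$-net of the sphere with at most $C_0^D$ points.

Draw $X_1,\dots,X_{2\ell}$ independently from $\mu(\cdot\mid A)$. Set $\theta_i=X_i/|X_i|$ for $i\le\ell$ and $\theta_i=\varsigma X_i/|X_i|$ for $i>\ell$. Let $E$ be the event that $\langle\theta_i,\theta_j\rangle>\gamma_0$ whenever $i\le\ell<j$. Two applications of Jensen's inequality give
$$\Pr(E)\ge\Pr\big(\langle\theta_1,\theta_j\rangle>\gamma_0\text{ for all }j>\ell\big)^\ell\ge p^{\ell^2}.$$
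On $E$, the mean $\bar\theta$ of the $2\ell$ vectors satisfies
$$|\bar\theta|^2\ge\ell^{-2}\Big\langle\sum_{i\le\ell}\theta_i,\sum_{j>\ell}\theta_j\Big\rangle>\gamma_0.$$
So $\langle v,\bar\theta\rangle\ge z$ for some net point $v$.

Removing the conditioning on $A$ costs a factor of at most $e^{2\ell R'D}$. The variables $y_i=\langle v,\theta_i\rangle$ are then independent, with density at most $\sqrt D(1-y^2)^{(D-3)/2}$ on $[-1,1]$. If their mean is at least $z$, concavity of $\log(1-y^2)$ gives $\prod_i(1-y_i^2)\le(1-z^2)^{2\ell}$. Therefore
$$p^{\ell^2}\le e^{2\ell R'D}\,C_0^D\,(4D)^\ell\,(1-z^2)^{\ell(D-3)}.$$
Choose a constant $\ell$ with $C_0[e^{2R'}(1-z^2)]^\ell<1$, and sum over the two signs. □

### C.2 Lower bound in Theorem 1(a)

First let $R<\infty$. Fix $1-e^{-2R}<\gamma_0<\gamma<1$ and $R<R'<-\frac12\log(1-\gamma_0)$. Take $\beta,\lambda$ from (1) and $h$ from Lemma 3(b). Choose $a\in(1-\eta,1)$ with $a^2>1-\gamma+\gamma_0$, and set
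$$w\sim N(0,a^2I_D/D),\qquad u(w)=w/|w|,\qquad h_w(x)=h(\langle w,x\rangle).$$
We have $|w|\to a$ in probability. Thus $\langle w,X\rangle/t$ tends to $a$ under $q_{u(w)}$ and to $0$ under $\mu$, so $\Delta_{u(w)}(h_w)\to1$. With probability $1-o(1)$, the targets $m_w^\pm$ are $L$-Lipschitz functions of $S_{u(w)}$.

Fix a partition into at most $M$ cells. Draw $X\sim\mu$, and draw $X'$ afresh from $\mu$ conditioned on the cell of $X$. Then $X'\sim\mu$, and the sum in (7) equals
$$\mathbb E_{X,X'}\,\mathbb E_w\big[h(\langle w,X\rangle)\,h(\langle w,X'\rangle)\big].\tag{12}$$
Let $\Sigma$ be the covariance matrix of $(\langle w,X\rangle,\langle w,X'\rangle)$ given $X,X'$. Cells of mass below $e^{-R'D}$ have total mass at most $e^{-cD}$. By Lemma 4 and chi-square concentration, outside an event of probability $e^{-cD}$,
$$\Sigma_{11},\Sigma_{22}\in[1-\gamma+\gamma_0,\,1],\qquad|\Sigma_{12}|\le\gamma_0.$$
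In that case $\Sigma-(1-\gamma)I_2$ is positive semidefinite, with diagonal entries in $[\gamma_0,\gamma]$. Let $(\Xi,\Xi')$ be a centered Gaussian pair with this covariance, and put $\bar h(y)=\mathbb Eh(y+\sqrt{1-\gamma}Z)$. The inner expectation in (12) equals $\mathbb E[\bar h(\Xi)\bar h(\Xi')]$.

The densities of $\Xi$ and $\Xi'$ are at most $\sqrt{\gamma/\gamma_0}$ times the $N(0,\gamma)$ density. Also $\bar h(\sqrt\gamma y)=\mathsf Kh(y)$. Cauchy–Schwarz and (11) now give
$$\chi\le Cte^{-\beta k_-}+e^{-cD}.$$
Since $D/d\to\infty$, Lemma 2 yields $\liminf d^{-1}\log n^*\ge(1-3\eta)^2\Psi(\gamma)$. Let $\eta\to0$ and $\gamma\downarrow1-e^{-2R}$.

If $R=\infty$, apply Lemma 2 to $h_0(S_u)$ for one fixed $u$. Jensen's inequality gives $\chi\le\mu(S_u\ge(1-2\eta)t)\le e^{-(1-2\eta)^2d}$. This recovers the exponent in ARB's no-hit bound. □

### C.3 Upper bound in Theorem 1(a)

Fix $\gamma\in(0,1)$ and $R'$ with $-\frac12\log(1-\gamma)<R'<R$. We simulate the channel
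$$\widetilde X=\sqrt\gamma X+\sqrt{1-\gamma}\,G,\qquad G\sim N(0,I_D).$$
Let $L_x$ be the density of $\widetilde X$ given $X=x$ with respect to $\mu$, and put $p=e^{-R'D}$.

For each episode, the seed supplies $M$ independent codewords with law $\mu$. The monitor accepts a codeword $y$ with probability $\min\{pL_x(y),1\}$. It records the index of the first accepted codeword, or $1$ if there is none.

Each trial succeeds with probability at most $p$. Summing over the first successful trial shows that the selected codeword has $\mu$-density at least
$$\big(1-(1-p)^M\big)\min\{L_x,1/p\}.$$
Its joint law with $(X,Y)$ is therefore within total variation $e^{-Mp}+\Pr(L_X(\widetilde X)>1/p)$ of the law of $(\widetilde X,X,Y)$. This is at most $e^{-cD}$, because
$$\log L_X(\widetilde X)=-\tfrac D2\log(1-\gamma)+\tfrac12\big(|\widetilde X|^2-|G|^2\big)$$
and both $\widetilde X$ and $G$ are standard Gaussian.

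For every $u$, the variable $\langle u,\widetilde X\rangle$ has the form (2). The weight (10) thus succeeds on the ideal channel with $n=\lceil Ce^{\beta k_+}\rceil$ and failure probability $\delta/2$. Simulation adds at most $ne^{-cD}=o(1)$. Let $\eta\to0$ and $\gamma\uparrow1-e^{-2R}$. □

## D COMPLETE PROOFS: VANISHING RATES

Here and in Appendix E, Lemma 3 is used with $\lambda=1$.

### D.1 Balanced functions on the sphere

Let $Z_D=\sqrt D\langle u,\theta\rangle$ with $\theta\sim\sigma$. Its density is proportional to $\omega(s)=(1-s^2/D)_+^{(D-3)/2}$, and
$$\omega(s)\le e^{3/2}e^{-s^2/2}\ \text{ for all }s,\qquad\omega(s)\ge e^{-s^2/2-s^4/D}\ \text{ for }s^2\le D/2.\tag{13}$$
Call $h:\mathbb R\to[-1,1]$ *$k$-balanced* if $\mathbb E[h(Z_D)P(Z_D)]=0$ for all polynomials of degree below $k$. Put
$$h_u(x)=h\big(\sqrt D\langle u,x\rangle/|x|\big),\qquad(Hf)(u)=\int h_uf\,d\sigma.$$

Approximate balance can be corrected. Suppose $|h_*|\le1$ and
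$$|\mathbb E[h_*(Z_D)P(Z_D)]|\le\varepsilon\,\mathbb E|P(Z_D)|\qquad\text{whenever }\deg P<k.\tag{14}$$
By Hahn–Banach, some function $h_1$ with $|h_1|\le\varepsilon$ represents the same functional on these polynomials. Then $(h_*-h_1)/(1+\varepsilon)$ is $k$-balanced and uniformly within $2\varepsilon$ of $h_*$.

**Lemma 5.** *If $d\to\infty$ and $D/d\to\infty$, there is a $k_-$-balanced $h$ with $\Delta_u(h_u)\to1$.*

*Proof.* Let $\deg P<k_-$. Lemma 3(c) gives $\int_I|P|\varphi\le2e^{-cd}\int_{I^c}|P|\varphi$. On $I^c$ we have $s^4/D\le4d^2/D=o(d)$. By (13),
$$\int_I|P|\,\omega\le e^{-cd+o(d)}\int|P|\,\omega.$$
So $h_0$ satisfies (14) with $\varepsilon\to0$, and we let $h$ be its correction. Balance gives $\mathbb E_\mu h_u=0$. Under $q_u$, both $|X|^2/D$ and $S_u/t$ tend to $1$ in probability, so $\mathbb E_{q_u}h_u\to1$. □

**Lemma 6.** *Let $h$ be $k$-balanced, and let $B$ be an integer with $1\le k\le B\le D/e^2$. If $\|f\|_1\le1$ and $\|f\|_\infty\le e^B$, then $\|Hf\|_2^2\le(e^2B/D)^k$.*

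*Proof.* By the Funk–Hecke formula, $H$ acts on degree-$j$ harmonics as a scalar $\alpha_j$. This scalar is the expectation of $h(Z_D)$ times a polynomial of degree $j$ in $Z_D$, so it vanishes for $j<k$. The squared Hilbert–Schmidt norm of $H$ is $\sum_jN_j\alpha_j^2=\mathbb Eh(Z_D)^2\le1$. Hence
$$\|Hf\|_2^2\le\sup_{j\ge k}\|f_j\|_2^2/N_j.$$
For $k\le j\le B$, apply (6) with $p=1+j/B$. Since $\|f\|_p\le e^j$, we get $\|f_j\|_2^2\le(e^2B/j)^j$. The ratio is then at most $(e^2B/D)^j$.

For $j>B$, use $\|f_j\|_2^2\le e^B$ and $N_j\ge(D/B)^B$. The ratio is then at most $(eB/D)^B$. Both bounds are at most $(e^2B/D)^k$. □

### D.2 Lower bound in Theorem 1(b)

Put $\Lambda=\log\frac D{b+d}\to\infty$ and $B=\lceil b+d\Lambda\rceil$. Then $B\ge k_-$ and $B/D\le2\Lambda e^{-\Lambda}\to0$. Apply Lemma 2 with $w=u$ uniform and $h$ from Lemma 5.

Cells of mass below $e^{-B}$ have total mass at most $e^{-d\Lambda}$. For any other cell $A$, the law of $X/|X|$ given $X\in A$ has a $\sigma$-density $f\le e^B$, and $\mathbb E_\mu[h_u\mid A]=Hf(u)$. Lemma 6 gives
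$$\chi\le e^{-d\Lambda}+\big(2e^2\Lambda e^{-\Lambda}\big)^{k_-}.$$
Thus $\log n^*\ge((1-3\eta)^2-o(1))\,d\Lambda$. Let $\eta\to0$. □

### D.3 Upper bound in Theorem 1(b)

Let $k=k_+$, take $F$ from Lemma 3(a), and write $P=F/\varphi=\sum_{i\le k}p_is^i$. Define $\|P\|_*=\sum_i|p_i|k^{i/2}$. Dividing (4) by $\varphi$ and taking absolute values of coefficients gives
$$\sum_j\|\psi_j/\varphi\|_*\frac{k^{j/2}}{\sqrt{j!}}\le Ce^{(\sqrt2+1/2)k}.$$
Since $j!\le k^j$ for $j\le k$ and $|\langle F,\psi_j\rangle|\le C$, it follows that $\|P\|_*\le Ce^{2k}$.

**One bit.** Put $x^\circ=x\mathbf 1\{|x|\le2\sqrt D\}$. Using the seed, draw $G\sim N(0,I_D)$ and an independent sign $\varsigma$ with mean $|x^\circ|/(2\sqrt D)$. The bit is $T=\varsigma\operatorname{sign}\langle G,x\rangle$. Given $x$, the estimate $\sqrt{2\pi D}\,T\langle G,u\rangle$ has mean $\langle u,x^\circ\rangle$ and second moment $2\pi D$.

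**The weight.** Let $\ell=\max\{1,\lfloor(\log_2M)/k\rfloor\}$, so that $k\ell\ge c(b+d)$. Generate $k\ell$ such bits independently. Average their estimates in $k$ groups of size $\ell$ to obtain $\widehat S_1,\dots,\widehat S_k$, and set
$$U=\sum_{i\le k}p_i\,\widehat S_1\cdots\widehat S_i.$$
Then $\mathbb E[U\mid X]=P(\langle u,X^\circ\rangle)$. Its $L^1$ distance from $W_u$ is at most
$$\|F-\varphi(\cdot-t)\|_1+|p_0|\,\mu(|X|>2\sqrt D)+q_u(|X|>2\sqrt D).$$
This tends to zero, since $|p_0|\le e^{O(d)}$, $\mu(|X|>2\sqrt D)\le e^{-cD}$ and $t=o(\sqrt D)$.

For $1\le i\le k$, conditional independence, Minkowski's inequality and $\mathbb EZ^{2i}\le i^i$ give
$$\mathbb E(\widehat S_1\cdots\widehat S_i)^2\le\mathbb E(S_u^2+2\pi D/\ell)^i\le(k+2\pi D/\ell)^i.$$
Therefore
$$\mathbb EU^2\le\|P\|_*^2\Big(1+\frac{2\pi D}{k\ell}\Big)^k\le e^{k\Lambda+O(d)}.$$

**The record.** If $M\ge2^k$, the $k\ell$ bits fit in the record. Otherwise $\ell=1$. In that case the seed also supplies a uniform string of $k$ bits, and the monitor records only whether its own bits match that string. The auditor uses the weight $2^kU$ on a match and $0$ otherwise. This preserves the conditional mean and multiplies the second moment by $2^k=e^{O(d)}$.

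In both cases Lemma 1 gives $\log n^*\le((1+2\eta)^2+o(1))\,d\Lambda$. Let $\eta\to0$. This completes the proof of Theorem 1. □

## E COMPLETE PROOFS: FEATURE SPANS

**Lemma 7.** *Let $h,k,B$ be as in Lemma 6. Let $\mathbb E|\zeta(Z)|<\infty$, and let $V\subset L^1(\mu)$ have dimension $N$. Then*
$$\mathbb E_u\operatorname{dist}(\zeta(S_u),V)\ge\mathbb E_\mu[\zeta(S_u)h_u]-\mathbb E|\zeta(Z)|\Big(Ne^{-B}+2\sqrt N\,(e^2B/D)^{k/2}\Big),$$
*where the first term on the right does not depend on $u$.*

*Proof.* By Auerbach's lemma, $V$ has a basis $v_1,\dots,v_N$ of unit vectors whose coordinate functionals have norm one. With $\Omega=\sum_i|v_i|$, every $v\in V$ satisfies $|v|\le\|v\|_1\Omega$.

Let a bar denote conditional expectation given $X/|X|$. Define the subset $E=\{\bar\Omega\le e^B\}$ of the sphere. Markov's inequality gives $\sigma(E^c)\le Ne^{-B}$. Lemma 6 applies to $\bar v\mathbf 1_E$ whenever $\|v\|_1\le1$.

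The continuous functions $H(\bar v\mathbf 1_E)$, $v\in V$, form a space of dimension at most $N$. If $(f^{(i)})$ is an orthonormal basis of this space, then each member $f$ obeys $|f(u)|^2\le\|f\|_2^2\sum_if^{(i)}(u)^2$. Hence
$$\mathbb E_u\sup_{v\in V,\ \|v\|_1\le1}|H(\bar v\mathbf 1_E)(u)|\le\sqrt N\,(e^2B/D)^{k/2}.\tag{15}$$

A best approximant $v$ of $\zeta(S_u)$ has $\|v\|_1\le2\mathbb E|\zeta(Z)|$. Testing against $h_u(X)\mathbf 1_E(X/|X|)$ gives
$$\|\zeta(S_u)-v\|_1\ge\mathbb E_\mu[\zeta(S_u)h_u]-\mathbb E_\mu\big[|\zeta(S_u)|\mathbf 1_{E^c}(X/|X|)\big]-|H(\bar v\mathbf 1_E)(u)|.$$
The function $\mathbb E_u|\zeta(S_u(x))|$ depends only on $|x|$, and $|X|$ is independent of $X/|X|$. The middle term therefore averages to $\mathbb E|\zeta(Z)|\,\sigma(E^c)$. Bound the last term by (15). □

*Proof of Theorem 2(a).* Put $\Lambda=\log(D/d)$ and $B=\lceil d\Lambda\rceil$. Choose $\eta$ with $(1-3\eta)^2>1-\xi$. Apply Lemma 7 with $\zeta(s)=e^{ts-d}-1$, $k=k_-$, and $h$ from Lemma 5. The main term is $\Delta_u(h_u)\to1$, and $\mathbb E|\zeta(Z)|\le2$. If $N\le e^{(1-\xi)d\Lambda}$, both $Ne^{-B}$ and $N(e^2B/D)^{k_-}$ tend to zero. This proves the lower bound.

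For the upper bound, take $P=F/\varphi$ from Lemma 3(a). For every $u$, the polynomial $P(S_u)-1$ has degree at most $k_+$ and lies within $o(1)$ of $g_u$. The space of polynomials of that degree has dimension $\binom{D+k_+}{k_+}\le e^{k_+\Lambda+O(d)}$. Let $\eta\to0$. □

*Proof of Theorem 2(b).* By $L^1$ duality, some $h_*$ with $|h_*|\le1$ is orthogonal under $N(0,1)$ to all polynomials of degree below $k$ and satisfies
$$\mathbb E[\zeta(Z)h_*(Z)]=\min_{\deg P<k}\mathbb E|\zeta(Z)-P(Z)|.$$
By (13), the density of $Z_D$ converges pointwise to $\varphi$ and is at most $C\varphi$. The polynomial space has fixed dimension, so dominated convergence gives (14) with $\varepsilon\to0$. Let $h$ be the $k$-balanced correction of $h_*$.

Realize $Z_D$ as $\sqrt DS_u/|X|$. Then $Z_D-S_u\to0$ in probability, and both variables have densities at most $C\varphi$. Approximating $h_*$ in $L^1(N(0,1))$ by bounded uniformly continuous functions shows that $h_*(Z_D)-h_*(S_u)\to0$ in probability. Since $\zeta(S_u)$ has a fixed integrable law,
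$$\mathbb E_\mu[\zeta(S_u)h_u]\to\mathbb E[\zeta(Z)h_*(Z)].$$
Apply Lemma 7 with $B=\lceil(k+1)\log D\rceil$. Both error terms vanish when $N=o((D/\log D)^k)$. For the matching upper bound, substitute $S_u$ into a minimizing polynomial $P$. □
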